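# Jackknife Score-Based Adjustment with GLMs When Covariates Are Proportional to the Sample Size: Asymptotic Normality and Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackknife score-based adjustment (JASA), proposed by Zhao et al. (2026), estimates an average treatment effect without bias by fitting a working generalized linear model (GLM) to $p$ covariates. Its authors obtained asymptotic normality for $p=o(n^{2/3})$ and left the range $p=o(n)$ open. We prove that JASA is asymptotically normal when $p$ is a constant fraction of $n$, without sparsity, regularization or a correct model. In this regime the fitted model need not converge, and the usual influence-function interval can undercover. We give a corrected variance estimator that is unbiased and consistent. For bounded outcomes we also prove a finite-sample normal approximation whose constant does not depend on $p$. The theory includes the logistic link. For $p=o(n)$ we recover the original variance formula, and we show that this range is sharp for that formula.

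**Keywords:** randomized clinical trials, covariate adjustment, generalized linear models, jackknife, Stein's method

## 1 Introduction

Randomized trials often record many baseline covariates, and adjusting for them can improve precision. For linear working models, bias-corrected adjustment is well understood when $p=o(n)$ [2, 3]. Lu, Yang and Wang [4] also treat $p$ proportional to $n$, where a quadratic term enters the variance. These analyses use the explicit form of least squares.

Less is known for nonlinear working models. The theory of generalized Oaxaca–Blinder estimators [5, 6] requires the fitted values to approach a fixed target, as does recent work on general predictions [7]. Jiang et al. [8] obtain a proportional-regime limit theorem for a cross-fitted estimator with correctly specified models. Fava [9] proves limit theorems for general cross-fitted and leave-one-out statistics with non-negligible dependence, taking stability and a locality condition as assumptions.

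Zhao et al. [1] introduced JASA, which accommodates GLMs and avoids sample splitting. Building on [10], their main result gives asymptotic normality for $p=o(n^{2/3})$. It assumes a convergence rate for the maximum likelihood estimator (MLE) and a link whose derivative is bounded away from zero. They conjecture that the restriction on $p$ is not sharp.

### Main contributions

1. JASA is asymptotically normal with $p$ proportional to $n$ (Theorem 1). For Gaussian covariates and smooth links with derivative bounded above and away from zero, every ratio $p/n\le\gamma<1$ is allowed. The result extends to calibrated JASA (Corollary 1).
2. A leave-two-out correction makes the variance estimator unbiased and consistent, so Wald intervals have asymptotically exact coverage.
3. Given the units in the trial, the normal approximation has an explicit error bound (Theorem 2). It is of order $n^{-1/2}$ for bounded predictions and nondegenerate variance.
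4. The logistic link is covered whenever the fitted linear predictor has bounded mean square. We verify this for $p\le\gamma_0n$, with $\gamma_0>0$ a constant (Proposition 4).
5. The variance formula of [1] holds for $p=o(n)$ (Proposition 2) and can fail at every limiting ratio in $(0,1)$ (Proposition 3).

When $p\asymp n$, changing one assignment moves that unit's fitted value by an amount of order one. A Taylor expansion of the fit therefore has no small remainder. Our main technical step, Lemma 2, bounds the whole matrix of such changes in operator norm, uniformly in the dimension.

### Notation

Norms of vectors are Euclidean, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. A subscript $A\subset[n]$ selects coordinates or rows. Constants $c,C>0$ do not depend on $n$ or $p$. We write $d_W$ for the 1-Wasserstein distance.

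### Organization

Section 2 gives the setup, Section 3 states the main results, and Section 4 treats particular outcome types. Section 5 concludes. Proofs are in the Appendix.

## 2 Setup and a Review of JASA

The vectors $(X_i,Y_i(0),Y_i(1))$, $i\in[n]$, are i.i.d. from a law that may depend on $n$. Independently, the $T_i$ are i.i.d. Bernoulli$(\pi_1)$, with $\pi_1\in(0,1)$ fixed and known. We observe $Y_i=Y_i(T_i)$. Put
$$\pi_0=1-\pi_1,\qquad I_{ti}=1\{T_i=t\},\qquad \xi_i=T_i-\pi_1,\qquad \tau_i=Y_i(1)-Y_i(0).$$
The target is $\tau=E\tau_i$.

Let $Z_i=(1,X_i^\top)^\top\in\mathbb R^p$, so that $p$ counts the intercept. Let $\mathbb Z$ be the design matrix, $\mathcal V$ its column space, and $H$ the orthogonal projection onto $\mathcal V$.

**Assumption 1.** The inverse link satisfies $g'>0$, and $g',g'',g'''$ are bounded. In addition, either

- **(A)** $\inf g'>0$, or
- **(B)** $g$ is bounded.

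Case (A) is the curvature condition of [1]. Case (B) includes the logistic and probit links.

Let $y_t\in\mathbb R^n$ have entries $\frac{n}{n-1}I_{ti}Y_i/\pi_t$. Write $y^{(-i)}$ for $y$ with its $i$th entry set to zero. The jackknife score equation of [1] is
$$\mathbb Z^\top\{y_t^{(-i)}-g(\mathbb Z\beta)\}=0.\tag{1}$$

For $y\in\mathbb R^n$, let $\eta(y)\in\mathcal V$ solve $Hg(\eta)=Hy$, and put $F(y)=g(\eta(y))$. The solution is unique if it exists, and it always exists in case (A). If it does not exist, $F(y)$ may be any measurable function of $(\mathbb Z,y)$ with entries in the closure of the range of $g$. This allows the constrained fits of [1], with prespecified constraints, as a fallback.

The JASA predictions are $\hat\mu_{ti}=F_i(y_t^{(-i)})$. For $\lambda=(\lambda_*,\lambda_0,\lambda_1)$, define
$$\phi_i=\frac{I_{1i}Y_i}{\pi_1}-\frac{I_{0i}Y_i}{\pi_0}-\xi_i(\lambda_*+\lambda_0\hat\mu_{0i}+\lambda_1\hat\mu_{1i}),\qquad \hat\tau=\frac1n\sum_i\phi_i.\tag{2}$$
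JASA is the choice $\lambda=(0,1/\pi_0,1/\pi_1)$. Unless stated otherwise, $\lambda$ is any bounded deterministic sequence.

Calibrated JASA regresses $Y_i$ on $(1,\hat\mu_{0i},\hat\mu_{1i})$ within each arm. If $\hat\gamma_0,\hat\gamma_1$ are the coefficient vectors, it equals (2) at $\hat\lambda=\hat\gamma_0/\pi_0+\hat\gamma_1/\pi_1$.

Suppose that $\beta_t$ solves the population score equation $E[Z\{Y(t)-g(Z^\top\beta_t)\}]=0$. Let $\phi_i^*$ be the JASA score with $g(Z_i^\top\beta_t)$ in place of $\hat\mu_{ti}$. The asymptotic variance in [1] and its estimator are
$$\sigma^2=\operatorname{var}(\phi_i^*),\qquad \hat\sigma^2_{\rm IF}=\frac1n\sum_i(\phi_i-\hat\tau)^2.$$

## 3 Inference with Proportionally Many Covariates

### 3.1 A leave-two-out variance estimator

For $j\ne i$, compute $\phi_i^{(-j)}$ as in (2), but with the $j$th entries of $y_0$ and $y_1$ also set to zero. Put $\psi_{ij}=\phi_i-\phi_i^{(-j)}$ and
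$$\hat\sigma^2=\frac1{n-1}\Big\{\sum_i(\phi_i-\hat\tau)^2+\sum_{i\ne j}\psi_{ij}\psi_{ji}\Big\}.\tag{3}$$

**Proposition 1.** Under Assumption 1, if the outcomes have finite variances, then $E\hat\tau=\tau$ and $E\hat\sigma^2=n\operatorname{var}(\hat\tau)$ for all $n\ge2$ and all $p$.

The first identity is from [1]. Estimating the covariance of leave-one-out terms by deleting pairs is an idea of Wu and Gagnon-Bartsch [11, Appendix C]; see also [12]. What we add is consistency when the pair sum is of leading order.

### 3.2 Asymptotic normality

Solutions of (1) give predictions that depend on $\mathbb Z$ only through $\mathcal V$. We therefore state the next assumption after a linear change of coordinates making $E[ZZ^\top]=I$.

**Assumption 2.**

(i) $E(Z^\top x)^4\le C\|x\|^4$ for all $x$.

(ii) For some $\delta\in(0,1)$, with probability tending to one, $\|\mathbb Z\|_{\rm op}^2\le n/\delta$ and $\lambda_{\min}(\mathbb Z_{A^c}^\top\mathbb Z_{A^c})\ge\delta n$ for all $A$ with $|A|\le\delta n$.

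Let $\mathcal E_R$ be the event that $\eta(y_0)$ and $\eta(y_1)$ exist and have norm at most $R\sqrt n$.

**Assumption 3.** In case (A), $EY(t)^4\le C$. In case (B), $|Y(t)|\le C$ and $P(\mathcal E_R)\to1$ for some fixed $R$.

**Remark 1.** Assumption 2 holds for every $p/n\le\gamma<1$ if $X$ is Gaussian with any nonsingular covariance, or has independent symmetric $\pm1$ coordinates. It holds for sufficiently small $p/n$ if the standardized $Z$ is uniformly sub-Gaussian. Appendix D verifies these claims. No assumption requires a fitted coefficient vector to converge.

**Theorem 1.** Under Assumptions 1–3, there is a bounded deterministic sequence $\sigma_n^2$ such that $\hat\sigma^2-\sigma_n^2\to0$ in probability and
$$\sigma_n^2\ge\operatorname{var}\{E(\tau_i\mid X_i)\}+\sum_t\frac{E\operatorname{var}\{Y(t)\mid X\}}{\pi_t}-o(1).$$
If $\liminf\sigma_n>0$, then
$$\frac{\sqrt n(\hat\tau-\tau)}{\sigma_n}\xrightarrow{d}N(0,1),\qquad \frac{\sqrt n(\hat\tau-\tau)}{\hat\sigma}\xrightarrow{d}N(0,1).\tag{4}$$
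In case (A), one may take $\sigma_n^2=n\operatorname{var}(\hat\tau)$.

By the lower bound, $\liminf\sigma_n>0$ whenever the outcome noise stays bounded away from zero.

**Corollary 1.** Under Assumptions 1–3, suppose that the two within-arm Gram matrices of $(1,\hat\mu_{0i},\hat\mu_{1i})$ have smallest eigenvalue at least $cn$ with probability tending to one. Then $\hat\lambda-\lambda_n\to0$ in probability for a bounded deterministic sequence $\lambda_n$. If the corresponding $\sigma_n$ is bounded away from zero, (4) holds for calibrated JASA, with $\hat\lambda$ substituted in (3).

### 3.3 A finite-sample bound

Let $\mathcal P$ collect the covariates and potential outcomes of all $n$ units. Let $\bar\tau$ and $s_\tau^2$ be the sample mean and sample variance of the $\tau_i$, with divisor $n-1$ in the latter. Put $s^2=n\operatorname{var}(\hat\tau\mid\mathcal P)$. Let $M\ge1$ satisfy
$$P\big(\max_{t,i}|\hat\mu_{ti}|>M\mid\mathcal P\big)\le n^{-10}.$$
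In case (B), $M$ can be taken to be a constant.

**Theorem 2.** Let Assumption 1 hold, and fix $\mathcal P$ with $|Y_i(t)|\le b$. In case (B) only, suppose also that $P(\mathcal E_R\mid\mathcal P)\ge1/2$ and
$$\|x_{A^c}\|\ge\delta\|x\|\quad\text{for all }x\in\mathcal V,\ |A|\le\delta n.\tag{5}$$
Then, conditionally on $\mathcal P$,
$$d_W\Big(\frac{\sqrt n(\hat\tau-\bar\tau)}s,\,N(0,1)\Big)\le\frac{CM}{s^3\sqrt n}\quad(s>0),\qquad E|\hat\sigma^2-s^2-s_\tau^2|\le\frac{CM}{\sqrt n}.$$
The constant depends only on $g,\pi_1,b$, a bound on $\lambda$, and, in case (B), on $\delta$ and $R$.

**Remark 2.** In case (A), Theorem 2 holds for every design matrix, of any dimension and with any leverages. The order $n^{-1/2}$ cannot be improved in general. For the identity link and $\mathcal V=\mathbb R^n$, all predictions vanish, and constant outcomes make $\hat\tau$ a rescaled binomial variable.

### 3.4 The regime $p=o(n)$

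**Proposition 2.** Let $p=o(n)$, and suppose that the population score equations have solutions with $E(Z^\top\beta_t)^2\le C$. Assume one of the following.

(a) Assumptions 1–3 hold.

(b) The derivative $g'$ and the eigenvalues of $E[ZZ^\top]$ lie in $[c,C]$, the coordinates of $X$ are bounded, $EY(t)^4\le C$, and $1/\lambda_{\min}(\mathbb Z^\top\mathbb Z/n)=O_P(1)$.

Then JASA satisfies
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_i(\phi_i^*-\tau)+O_P\big(\sqrt{p/n}\big),\qquad \hat\sigma_{\rm IF}^2-\sigma^2=o_P(1).$$
If $\liminf\sigma>0$, then $\sqrt n(\hat\tau-\tau)/\sigma\xrightarrow{d}N(0,1)$.

**Remark 3.** All conditions in (b) except the last are assumed in [1]. The last follows from the others when $p\log(ep)=o(n)$, because the matrix Chernoff inequality [19] gives $P\{\lambda_{\min}(\mathbb Z^\top\mathbb Z/n)<c/2\}\le pe^{-c'n/p}$. The rate assumption on the MLE is not needed.

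## 4 Illustration for Particular Outcome Types

### 4.1 Continuous outcomes

The identity link belongs to case (A). The following example shows that the correction in (3) is needed. Its extra variance is the counterpart of the quadratic term in [4].

**Proposition 3.** Let $g$ be the identity, $\pi_1=1/2$, and $Y(t)=2t-1+\varepsilon$. Here $\varepsilon=\pm\sqrt\nu$ with equal probabilities, independently of $X$, and $\nu>0$ is fixed. Let Assumption 2 hold with $\liminf p/n>0$, and put $\kappa_n=E\{H_{11}(1-H_{11})\}$. Then $\liminf\kappa_n>0$, and for JASA
$$\sigma^2=4\nu,\qquad \sigma_n^2=4\{\nu+(2+\nu)\kappa_n\}+o(1),\qquad \hat\sigma_{\rm IF}^2=4\{\nu+(1+\nu)\kappa_n\}+o_P(1).$$

Thus both $\sigma^2$ and $\hat\sigma_{\rm IF}^2$ are too small. As $\nu\downarrow0$, the limiting coverage of the nominal 95% interval based on $\hat\sigma_{\rm IF}$ approaches $2\Phi(1.96/\sqrt2)-1\approx0.83$. By Remark 1, this occurs with bounded covariates at every limiting ratio $p/n\in(0,1)$.

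### 4.2 Binary outcomes

For a bounded link, (1) need not have a solution. The next result gives two ways to verify Assumption 3.

**Proposition 4.** Let Assumptions 1(B) and 2 hold, with bounded outcomes. Then $P(\mathcal E_R)\to1$ for some $R$ under either of the following conditions.

(i) The population score equations have solutions with $E(Z^\top\beta_t)^2\le C$, and $p\le\gamma_0n$. Here $\gamma_0>0$ depends only on $g$, $\pi_1$ and the constants in the hypotheses.

(ii) The link is logistic and, for some fixed $\epsilon>0$, with probability tending to one there are $\mu_t\in[\epsilon,1-\epsilon]^n$ with $\mathbb Z^\top\mu_t=\mathbb Z^\top y_t$ for $t=0,1$.

Condition (ii) is the feasibility check in the algorithm of [1], applied to the full sample and with a margin. Neither condition bounds the individual linear predictors.

### 4.3 Count outcomes

Case (A) permits unbounded counts with bounded fourth moments. It includes a link that is exponential on a fixed interval and is continued smoothly, with positive derivative, to linear tails. It does not include the unmodified exponential link.

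## 5 Conclusions

JASA supports valid inference with proportionally many covariates once its standard error accounts for dependence between the leave-one-out scores. Computing (3) takes $O(n^2)$ fits. Validity does not imply a gain in precision, as Proposition 3 shows.

Three extensions are not established here: the exponential link, estimated assignment probabilities, and constrained fits that replace the solution of (1) with non-vanishing probability.

## Appendix A. Stability of the Score Equation

This appendix is deterministic. In case (A), let $\mathcal R=\mathcal V$. In case (B), assume (5), take $n$ large, and let $\mathcal R=\{\eta\in\mathcal V:\|\eta\|\le3R\sqrt n\}$. With $W(\eta)=\operatorname{diag}g'(\eta)$,
$$x^\top W(\eta)x\ge c\|x\|^2\qquad(x\in\mathcal V,\ \eta\in\mathcal R).\tag{A1}$$
In case (B), this follows by applying (5) to $A=\{l:|\eta_l|>3R/\sqrt\delta\}$. Curvature arguments of this kind appear in [13]. Integrating along a segment gives
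$$c\|\eta-\eta'\|\le\|H\{g(\eta)-g(\eta')\}\|\qquad(\eta,\eta'\in\mathcal R).\tag{A2}$$

Let $K(\eta)$ be the inverse of $HW(\eta)H$ on $\mathcal V$, extended by zero on $\mathcal V^\perp$. It is symmetric and satisfies $\|K\|_{\rm op}\le1/c$, $KH=K$, and $KWx=x$ for $x\in\mathcal V$.

**Lemma 1.** Let $x\in\mathcal R$ and $r=\|H\{y-g(x)\}\|/c$. If the closed ball in $\mathcal V$ of radius $r$ about $x$ lies in the interior of $\mathcal R$, then $\eta(y)$ exists and $\|\eta(y)-x\|\le r$.

*Proof.* The map $\eta\mapsto H\{g(\eta)-y\}$ is the gradient of a convex function on $\mathcal V$. On a sphere about $x$ of radius $r'$ slightly larger than $r$, (A1) gives $\langle g(\eta)-y,\eta-x\rangle\ge cr'(r'-r)>0$. The minimizer over that ball is therefore interior and solves the equation. The bound follows from (A2). ∎

In case (A), call every $y$ *regular*. In case (B), call $y$ regular if $\eta(y)$ exists and $\|\eta(y)\|\le\frac52R\sqrt n$. Fix steps $h_k$ with $|h_k|\le h$, let $e_k$ be the coordinate vectors, and define
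$$\Delta_k(y)=\eta(y+h_ke_k)-\eta(y),\qquad d_k(y)=F(y+h_ke_k)-F(y),$$
$$\Theta_{lk}=\Delta_k(y+h_le_l)-\Delta_k(y),\qquad d_{lk}=d_k(y+h_le_l)-d_k(y).$$
Let $\Delta$ and $d$ be the matrices with columns $\Delta_k$ and $d_k$. A subscript after a comma denotes a coordinate.

**Lemma 2.** Let $y$, $y'$ and all $y+h_le_l$ be regular. Then:

(a) $\|\Delta_k\|+\|d_k\|\le C|h_k|\sqrt{H_{kk}}$.

(b) $\|\Delta\|_{\rm op}+\|d\|_{\rm op}\le C$.

(c) $\|\Delta(y)-\Delta(y')\|_F+\|d(y)-d(y')\|_F\le C\|y-y'\|$. In particular, $\sum_k(\|\Theta_{lk}\|^2+\|d_{lk}\|^2)\le C$ for each $l$.

(d) For every $n\times n$ matrix $B$ with columns $B_k$,
$$\sum_l\Big(\sum_k\langle B_k,d_{lk}\rangle\Big)^2\le Cn\|B\|_{\rm op}^2.$$

The constants in (b)–(d) may depend on $h$.

*Proof.* Part (a) follows from Lemma 1. That lemma also shows that all linear predictors used below lie in $\mathcal R$. Write $\eta,W,K$ for the quantities at $y$.

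(b) We first bound the rows of $\Delta$. For $z\in[0,1]$, put
$$x_k(z)=\eta(y+zh_ke_k)-\eta,\qquad \rho(z)=\max_m\sum_kx_{k,m}(z)^2.$$
The implicit function theorem gives $HW(\eta+x_k)\dot x_k=h_kHe_k$. Hence $\|\dot x_k\|\le h/c$ and
$$\dot x_k=h_kKe_k-K\{W(\eta+x_k)-W\}\dot x_k.$$
Since $g''$ is bounded, Cauchy–Schwarz yields
$$\dot x_{k,m}^2\le CK_{mk}^2+C\sum_jK_{mj}^2x_{k,j}^2.$$
Sum over $k$ and use $\sum_jK_{mj}^2\le c^{-2}$ to obtain $\sum_k\dot x_{k,m}^2\le C+C\rho(z)$. Thus $\rho(z)\le\int_0^z\{C+C\rho(z')\}\,dz'$. Grönwall's inequality gives $\rho(1)\le C$.

Now write $d_k=W\Delta_k+r_k$, where $|r_{k,m}|\le C\Delta_{k,m}^2$. By (a) and the row bound, the matrix with columns $r_k$ has bounded absolute row and column sums. Its operator norm is therefore bounded. Finally, $Hd_k=h_kHe_k$ gives $\Delta_k=K(h_ke_k-r_k)$, which proves (b).

(c) Use primes for quantities at $y'$, and put
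$$q_k=g(\eta'+\Delta_k)-g(\eta')-g(\eta+\Delta_k)+g(\eta).$$
Then $|q_{k,m}|\le C|\eta_m-\eta_m'|\,|\Delta_{k,m}|$. By (b) and (A2), $\sum_k\|q_k\|^2\le C\|y-y'\|^2$. Moreover,
$$d_k'-d_k=g(\eta'+\Delta_k')-g(\eta'+\Delta_k)+q_k,\qquad H(d_k'-d_k)=0.$$
So (A2) gives $\|\Delta_k'-\Delta_k\|+\|d_k'-d_k\|\le C\|q_k\|$.

(d) Assume $\|B\|_{\rm op}\le1$. Put $W_k=W(\eta+\Delta_k)$ and $w_k=g'(\eta+\Delta_k)-g'(\eta)$. By definition,
$$d_{lk}=g(\eta+\Delta_k+\Delta_l+\Theta_{lk})-g(\eta+\Delta_k)-g(\eta+\Delta_l)+g(\eta).$$
The bounds on $g''$ and $g'''$ give $d_{lk}=W_k\Theta_{lk}+w_k\circ\Delta_l+r_{lk}$, where, coordinatewise,
$$|r_{lk}|\le C\big(|\Delta_k|\Delta_l^2+|\Delta_l||\Theta_{lk}|+\Theta_{lk}^2\big).$$

Let $N_k=B_k-K(\eta+\Delta_k)W_kB_k$. Then $\|N_k\|\le C$, $B_k-N_k\in\mathcal V$ and $HW_kN_k=0$. Since $Hd_{lk}=0$ and $\Theta_{lk}\in\mathcal V$,
$$\langle B_k,d_{lk}\rangle=\langle N_k\circ w_k,\Delta_l\rangle+\langle N_k,r_{lk}\rangle.\tag{A3}$$
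Applying $KW$ to $B_k-N_k$ shows that $N_k=(I-KW)B_k-K(w_k\circ N_k)$. Therefore, for every $m$,
$$\sum_kN_{k,m}^2\le C+C\sum_jK_{mj}^2\sum_kw_{k,j}^2\le C.$$

It follows that $\sum_kN_k\circ w_k$ has bounded coordinates. By (b), its squared inner products with the $\Delta_l$ sum to at most $Cn$. For the other term in (A3), Cauchy–Schwarz and the row bounds give
$$\sum_k|\langle N_k,r_{lk}\rangle|\le C\Big\{\|\Delta_l\|^2+\|\Delta_l\|\Big(\sum_k\|\Theta_{lk}\|^2\Big)^{1/2}+\sum_k\|\Theta_{lk}\|^2\Big\}\le C.$$
Squaring and summing over $l$ proves (d). ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

Expectations in this appendix are conditional on $\mathcal P$ unless stated otherwise. We use the discrete Malliavin–Stein method [14]. Repeated integration by parts for divergences is used on Poisson space in [15], and the Gaussian analogue of our variance identity appears in [16].

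### B.1 Preliminaries

Put $v=\pi_0\pi_1$. For a function $\Psi$ of $T$, let $E_i\Psi$ average over $T_i$, and let $D_i\Psi=\Psi|_{T_i=1}-\Psi|_{T_i=0}$. Write $T^i$ for $T$ with coordinate $i$ flipped, and put $\nabla_i\Psi=\Psi(T^i)-\Psi(T)=(1-2T_i)D_i\Psi$.

For a vector $L$ of such functions, define $\operatorname{div}L=\sum_i\xi_iE_iL_i$. Then
$$E[\Psi\operatorname{div}L]=v\sum_iE[L_iD_i\Psi],\tag{B1}$$
$$E(\operatorname{div}L)^2\le\sum_iEL_i^2+\sum_{i\ne j}E(D_jL_i)^2.\tag{B2}$$
Identity (B1) follows from $E_i(\xi_i\Psi)=vD_i\Psi$. For (B2), the $(i,j)$ cross term equals $v^2E[(D_jE_iL_i)(D_iE_jL_j)]$; apply Cauchy–Schwarz and Jensen's inequality.

We also use the Efron–Stein inequality, $\operatorname{var}\Psi\le\sum_iE(D_i\Psi)^2$. Finally, for any product measure on $n$ coordinates, with Hamming distance $d_H$, [17, Proposition 2.1.1] gives
$$P\{d_H(\cdot,\mathcal A)\ge r\}\le e^{-r^2/n}/P(\mathcal A).\tag{B3}$$

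Put $a_i=\sum_tY_i(t)/\pi_t$ and $u_i=a_i-\lambda_*-\sum_t\lambda_t\hat\mu_{ti}$. Then $u_i$ is free of $T_i$, $\phi_i=\tau_i+\xi_iu_i$, and
$$S:=n(\hat\tau-\bar\tau)=\sum_i\xi_iu_i.$$

*Proof of Proposition 1.* Clearly $ES=0$. Write $\phi_i^{(-j)}=\tau_i+\xi_iu_i^{(-j)}$, where $u_i^{(-j)}$ is free of $T_i$ and $T_j$. Expand
$$\psi_{ij}\psi_{ji}=\xi_i\xi_j(u_i-u_i^{(-j)})(u_j-u_j^{(-i)}).$$
Every term other than $\xi_i\xi_ju_iu_j$ has mean zero. Hence
$$(n-1)E\hat\sigma^2=\sum_i\tau_i^2+ES^2-n\bar\tau^2-ES^2/n,$$
so $E\hat\sigma^2=s_\tau^2+s^2$. Averaging over $\mathcal P$ gives $\operatorname{var}(\tau_1)+Es^2=n\operatorname{var}(\hat\tau)$. ∎

When $T_i\ne t$, we have $\hat\mu_{ti}=F_i(y_t)$. This lets us express $S$ through the two full-sample fits. Define
$$\omega_{ti}=\frac{\lambda_t(1-I_{ti})}{1-\pi_t},\qquad U_i=a_i-\lambda_*-\sum_t\omega_{ti}F_i(y_t)=a_i-\lambda_*-\sum_t\omega_{ti}\hat\mu_{ti}.$$
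Then $E_iU_i=u_i$, so $S=\operatorname{div}U$. Let $J_{jk}=D_kU_j$ for $j\ne k$ and $J_{jj}=0$, and put
$$\Gamma=v\sum_kU_ku_k+v^2\operatorname{tr}(J^2).$$

### B.2 Proof of Theorem 2

By enlarging $C$, we may assume that $n$ is large.

**Step 1: a good event.** Let $\Omega$ be the event that $\max_{t,i}|\hat\mu_{ti}|\le M$ and, in case (B), that $\mathcal E_{2R}$ holds. Changing $r$ assignments moves $y_t$ by at most $C\sqrt r$. Lemma 1 and (B3), with $r$ a small multiple of $n$, therefore give $P(\mathcal E_{2R}^c)\le2e^{-c'n}$ in case (B). Thus $P(\Omega^c)\le Cn^{-10}$.

On $\Omega$, the vectors $y_t$ remain regular after any three flips. For all assignments,
$$\|F(y_t)\|+\|\hat\mu_t\|+\|U\|+\|u\|\le C\sqrt n.$$
This follows from Lemma 1 in case (A), and from boundedness in case (B). All predictions are $O(\sqrt n)$, so the sums whose expectations we bound below are $O(n^8)$. The contribution of $\Omega^c$ to them is negligible.

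**Step 2: pathwise bounds on $\Omega$.** Apply Lemma 2 at $y_t$, taking $h_k$ to be the change caused by flipping $T_k$. Denote the resulting vectors by $d_k^t$ and $d_{lk}^t$. For $j\ne k$,
$$J_{jk}=-(1-2T_k)\sum_t\omega_{tj}d^t_{k,j}.$$
We claim that
$$\|J\|_{\rm op}\le C,\qquad \|\nabla_lJ\|_F\le C,\qquad \sum_l\{\nabla_l\operatorname{tr}(J^2)\}^2\le Cn.\tag{B4}$$
The first bound follows from Lemma 2(b), and it also holds at $T^l$.

Let $\tilde J^l$ be the zero-diagonal matrix obtained by replacing $d_k^t$ with $d_{lk}^t$ in the formula for $J$. By Lemma 2(c), $\|\tilde J^l\|_F\le C$. The difference $\nabla_lJ-\tilde J^l$ is supported on row $l$ and column $l$, and so has bounded Frobenius norm. This proves the second bound. Since row $l$ and column $l$ of $J$ have bounded norms, it also gives
$$\nabla_l\operatorname{tr}(J^2)=2\operatorname{tr}(J\tilde J^l)+O(1)=-2\sum_t\sum_k\langle B_k^t,d_{lk}^t\rangle+O(1),$$
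where $B^t_{jk}=\omega_{tj}J_{kj}(1-2T_k)$. As $\|B^t\|_{\rm op}\le C$, Lemma 2(d) gives the third bound.

Next, $\hat\mu_{tk}=F_k(y_t)+I_{tk}d^t_{k,k}$. Thus $\nabla_l\hat\mu_{tl}=0$, and $\nabla_l\hat\mu_{tk}=d^t_{l,k}+I_{tk}d^t_{lk,k}$ for $k\ne l$. Lemma 2, with a diagonal matrix in part (d), gives
$$\|\nabla_l\hat\mu_t\|\le C,\qquad \sum_l\langle x,\nabla_l\hat\mu_t\rangle^2\le Cn\|x\|_\infty^2\quad(x\in\mathbb R^n).\tag{B5}$$

Call $Q=\sum_kQ_k$ a *quadratic statistic* if $Q_k$ is a polynomial of degree at most two in $(\hat\mu_{0k},\hat\mu_{1k})$, whose coefficients are bounded functions of $(T_k,Y_k(0),Y_k(1))$. Both $\sum_kU_ku_k$ and $\sum_k\phi_k^2$ are examples. For these statistics,
$$\nabla_lQ=\nabla_lQ_l+\sum_t\langle x_t,\nabla_l\hat\mu_t\rangle+O(1),\qquad x_{tk}=\partial Q_k/\partial\hat\mu_{tk}.$$
Here $\|x_t\|_\infty\le CM$ and $|\nabla_lQ_l|\le CM(1+|\hat\mu_{0l}|+|\hat\mu_{1l}|)$. By (B5), $\sum_l(\nabla_lQ)^2\le CM^2n$. Efron–Stein now gives
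$$\operatorname{var}Q+\operatorname{var}\{\operatorname{tr}(J^2)\}+\operatorname{var}\Gamma\le CM^2n.\tag{B6}$$

**Step 3: normal approximation.** We have $D_kS=u_k+\operatorname{div}(J_{\cdot k})$. By (B2) and (B4),
$$ns^2=ES^2\le Cn,\qquad \sum_kE(D_kS)^2\le Cn.\tag{B7}$$

Let $\tilde S=S/(s\sqrt n)$. By [18, Lemma 2.4], it suffices to bound $|E\{\tilde Sf(\tilde S)-f'(\tilde S)\}|$ over functions with $|f'|\le1$ and $f'$ 2-Lipschitz. By (B1) and Taylor's theorem,
$$\Big|E[\tilde Sf(\tilde S)]-\frac v{ns^2}\sum_kE[f'(\tilde S)U_kD_kS]\Big|\le\frac1{s^3n^{3/2}}\sum_kE[|U_k|(D_kS)^2]\le\frac{CM}{s^3\sqrt n}.$$

Apply (B1) again, with the product rule $D_j(\Psi\Psi')=\Psi D_j\Psi'+\Psi'(T^j)D_j\Psi$. This gives
$$v\sum_kE[f'(\tilde S)U_kD_kS]=E[f'(\tilde S)\Gamma]+v^2\sum_jE\Big[D_jf'(\tilde S)\sum_kJ_{jk}U_k(T^j)\Big].$$
The inner sum equals $(JU)_j+(1-2T_j)(J^2)_{jj}$. By (B4), its squares sum over $j$ to at most $Cn$ on $\Omega$. Also $|D_jf'(\tilde S)|\le2|D_jS|/(s\sqrt n)$. By (B7), the last term is therefore at most $C\sqrt n/s$ in absolute value.

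The same two integrations by parts, applied to $ES^2$, give $E\Gamma=ns^2$. Using (B6) and $s\le C$, we conclude that
$$d_W(\tilde S,N(0,1))\le\frac{E|\Gamma-E\Gamma|}{ns^2}+\frac{CM}{s^3\sqrt n}\le\frac{CM}{s^3\sqrt n}.$$

**Step 4: the variance estimator.** For $i\ne j$, put $G^t_{ij}=D_j\hat\mu_{ti}$, which is free of $T_i$ and $T_j$. Then
$$\psi_{ij}=-\xi_i\sum_t\lambda_t(2t-1)I_{tj}G^t_{ij},\qquad J_{ij}=-\sum_t\omega_{ti}G^t_{ij}.$$
Since $E[\xi_j(2t-1)I_{tj}]=v$ and $E\omega_{ti}=\lambda_t$,
$$\psi_{ij}\psi_{ji}-v^2J_{ij}J_{ji}=\sum_{t,t'}\chi_{tt'}(T_i,T_j)G^t_{ij}G^{t'}_{ji},$$
where each $\chi_{tt'}$ is bounded and has mean zero. Such a function can be written as $\xi_i\alpha(T_j)+\xi_j\alpha'$, with $\alpha'$ constant. The sum over $i\ne j$ is therefore a sum of at most eight terms $\operatorname{div}L$, with
$$L_i=\sum_{j\ne i}\alpha(T_j)G^t_{ij}G^{t'}_{ji},\qquad |\alpha|\le C.$$

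On $\Omega$, and after one flip, the rows and columns of $G^t$ have bounded norms. For columns this is the first bound in (B5), which uses only regularity. For row $i$, apply Lemma 2(b) at $y_t^{(-i)}$. Hence $|L_i|\le C$, and the product rule gives
$$\sum_{i\ne l}(D_lL_i)^2\le Cn+C\sum_t\sum_{i,j,l\ \rm distinct}(D_lG^t_{ij})^2.$$
The variable $(D_lG^t_{ij})^2$ is free of $T_i$, and equals $(d^t_{lj,i})^2$ when $T_i\ne t$. Its expectation is thus at most $E(d^t_{lj,i})^2/(1-\pi_t)$. By Lemma 2(c), these expectations sum to at most $Cn$. Now (B2) gives
$$E\Big\{\sum_{i\ne j}\psi_{ij}\psi_{ji}-v^2\operatorname{tr}(J^2)\Big\}^2\le Cn.$$

Combine this with (B6) and $E|\hat\tau^2-\bar\tau^2|\le C/\sqrt n$. We obtain $E|\hat\sigma^2-E\hat\sigma^2|\le CM/\sqrt n$, and $E\hat\sigma^2=s^2+s_\tau^2$ was shown above. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

Expectations are now unconditional. The main task is to show that $s^2$ is asymptotically deterministic. In Steps 1–3 the outcomes are bounded. In case (A), $\mathcal E_R$ then always holds for a sufficiently large $R$. Note that the event in Assumption 2(ii) implies (5).

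**Step 1: a set of good samples.** Let $\mathcal O$ be the intersection of $\mathcal E_R$, the event in Assumption 2(ii), and the event $\max_t\sum_iF_i(y_t)^4\le n^{7/6}$. We claim that $P(\mathcal O)\to1$. This is immediate in case (B).

In case (A), fix $t$ and $i$. Consider the event $\lambda_{\min}(\sum_{l\ne i}Z_lZ_l^\top)\ge\delta n$, which is independent of $Z_i$. On it, let $\beta$ solve the score equation for $y_t$, and let $\tilde\beta$ solve it with the whole $i$th row deleted. By (A2), $\|\tilde\beta\|\le C$. Subtracting the two equations and using monotonicity gives
$$\{y_{ti}-g(Z_i^\top\beta)\}\,Z_i^\top(\beta-\tilde\beta)\ge0.$$
Thus $F_i(y_t)$ lies between $y_{ti}$ and $g(Z_i^\top\tilde\beta)$. Since $\tilde\beta$ is independent of $Z_i$, Assumption 2(i) bounds the fourth moment of $F_i(y_t)$ on this event. Markov's inequality proves the claim.

Consequently, $P(\mathcal O\mid\mathcal P)\ge1/2$ with probability tending to one. For such $\mathcal P$, Theorem 2 applies with $M\le Cn^{1/3}$. In case (A), this value of $M$ follows from (B3) with $r=n^{2/3}$, the Lipschitz property of $F$, and $|\hat\mu_{ti}-F_i(y_t)|\le C$. By (B6),
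$$\Gamma/n-s^2=o_P(1).\tag{C1}$$

**Step 2: replacing units.** Take two samples in $\mathcal O$ whose covariates, potential outcomes and assignments agree outside a set $A$ with $|A|\le n^{2/3}$. Use primes for the second sample, put $B=A^c$, and suppress $t$.

For $\beta^{(1)},\beta^{(2)}$ in any fixed ball,
$$\|\mathbb Z_B(\beta^{(1)}-\beta^{(2)})\|\le\frac C{\sqrt n}\big\|\mathbb Z_B^\top\{g(\mathbb Z_B\beta^{(1)})-g(\mathbb Z_B\beta^{(2)})\}\big\|.\tag{C2}$$
Indeed, at any point of the ball, at most $\delta n/2$ linear predictors exceed a suitable constant in absolute value. Discard these rows and those in $A$. Assumption 2(ii) then bounds the Hessian below by $cnI$, and (C2) follows as (A2) did.

The fitted coefficient vectors are bounded on $\mathcal O$. By Cauchy–Schwarz, $\|F_A\|^2+\|F_A'\|^2\le2n^{11/12}$. Subtracting the score equations and applying (C2) gives
$$\|(\eta-\eta')_B\|^2\le C\{\|(y-F)_A\|^2+\|(y'-F')_A\|^2\}\le Cn^{11/12}.$$

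For $k\in B$, we have $\mathbb Z^\top d_k=h_kZ_k=\mathbb Z'^\top d_k'$. Hence
$$\|\mathbb Z_B^\top(d_k'-d_k)_B\|\le C\sqrt n\,(\|(d_k)_A\|+\|(d_k')_A\|).$$
On the coordinates in $B$, decompose $d_k'-d_k$ using $q_k$, as in the proof of Lemma 2(c). Then (C2) gives
$$\|(d_k'-d_k)_B\|\le C\{\|(q_k)_B\|+\|(d_k)_A\|+\|(d_k')_A\|\}.$$
By Lemma 2(b), $\sum_k\|(q_k)_B\|^2\le C\|(\eta-\eta')_B\|^2$. The rows and columns of $d$ and $d'$ indexed by $A$ have total squared norm at most $C|A|$. Therefore $\|d-d'\|_F^2\le Cn^{11/12}$.

The formulas for $J$ and $\hat\mu_t$ in Appendix B now give
$$\|J-J'\|_F^2+\|\hat\mu_t-\hat\mu_t'\|^2+\|(\hat\mu_t)_A\|^2+\|(\hat\mu_t')_A\|^2\le Cn^{11/12}.$$
It follows that $|\Gamma-\Gamma'|\le Cn^{23/24}$. The same bound holds for any quadratic statistic.

Let $nm_n$ be a median of $\Gamma$. For large $n$, both $\mathcal O\cap\{\Gamma\le nm_n\}$ and $\mathcal O\cap\{\Gamma\ge nm_n\}$ have probability at least $1/3$. By (B3), with probability tending to one the sample lies in $\mathcal O$ and within Hamming distance $n^{2/3}$ of both sets. Thus $\Gamma/n-m_n=o_P(1)$, and (C1) gives $s^2-m_n=o_P(1)$. By (B7), $m_n$ is bounded, and we may replace it by its positive part. The same argument shows that $Q/n$ is asymptotically deterministic for each quadratic statistic $Q$.

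**Step 3: the limit theorem.** Put $\sigma_n^2=\operatorname{var}(\tau_1)+m_n$. Theorem 2 and the law of large numbers give $\hat\sigma^2-\sigma_n^2=o_P(1)$. For fixed $\theta$, with probability tending to one,
$$\big|E[e^{\mathrm i\theta S/\sqrt n}\mid\mathcal P]-e^{-\theta^2s^2/2}\big|\le C|\theta|\min\Big\{\frac M{s^2\sqrt n},\,s\Big\}\le C|\theta|\Big(\frac M{\sqrt n}\Big)^{1/3}.$$
The right side tends to zero. Since $\bar\tau$ is a $\mathcal P$-measurable average of bounded i.i.d. variables,
$$Ee^{\mathrm i\theta\sqrt n(\hat\tau-\tau)}=e^{-\theta^2\sigma_n^2/2}+o(1).\tag{C3}$$
This proves (4). In case (A), $s^2\le C$ for every $\mathcal P$, so $\sigma_n^2=n\operatorname{var}(\hat\tau)+o(1)$.

For the lower bound, note that $E[S\xi_i\mid\mathcal P]=vE[u_i\mid\mathcal P]$. Bessel's inequality gives
$$s^2\ge\ell:=\frac vn\sum_i\{E[u_i\mid\mathcal P]\}^2.$$
The variable $\ell$ is bounded, so $m_n\ge E\ell-o(1)$. Also, $E[u_i\mid\mathcal P]-a_i$ does not involve the outcomes of unit $i$. Hence $E\ell\ge vE\operatorname{var}(a_1\mid X_1)$. The bound now follows from the identity
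$$\operatorname{var}(\tau_1\mid X_1)+v\operatorname{var}(a_1\mid X_1)=\sum_t\operatorname{var}\{Y_1(t)\mid X_1\}/\pi_t.$$

**Step 4: unbounded outcomes in case (A).** Use a superscript $b$ for quantities computed from $Y(t)1\{|Y(t)|\le b\}$. The fourth-moment bound gives $E\|y_t-y_t^b\|^2\le Cn/b^2$.

Fix $b_0<b$. By Lemma 2(a), the columns $k$ with $|Y_k(t)|>b_0$ contribute at most $Cn/b_0^2$ to $E\|d^t-d^{t,b}\|_F^2$. For the other columns, the steps $h_k$ agree and are at most $Cb_0$ in absolute value. Apply Lemma 2(c) to them, with the remaining steps set to zero. Together with the Lipschitz property of $F$, this gives
$$\frac1nE\{\|F(y_t)-F(y_t^b)\|^2+\|d^t-d^{t,b}\|_F^2\}\le\frac C{b_0^2}+\frac{C(b_0)}{b^2}.$$
The left side therefore tends to zero as $b\to\infty$, uniformly in $n$. By (B2), the truncated version of $\sqrt n(\hat\tau-\tau)$ converges to the original in $L^2$, uniformly in $n$.

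Conditioning on $T_i\ne t$, as in Step 4 of Appendix B.2, transfers the last display to $\hat\mu_t$ and $G^t$. It then transfers to the arrays $(\phi_i)$ and $(\psi_{ij})$. The expected sums of squares of these arrays are $O(n)$, uniformly in $b$. By Cauchy–Schwarz, the truncated version of $\hat\sigma^2$ converges in $L^1$, uniformly in $n$.

Letting $n\to\infty$ and then $b\to\infty$ proves (C3), consistency and the lower bound, with $\sigma_n^2=n\operatorname{var}(\hat\tau)$. ∎

*Proof of Corollary 1.* For bounded outcomes, the entries of the calibration normal equations are quadratic statistics. After division by $n$, they are within $o_P(1)$ of bounded deterministic sequences by Step 2. The truncation in Step 4 extends this to unbounded outcomes. The eigenvalue condition then gives $\hat\lambda-\lambda_n=o_P(1)$.

The estimator $\hat\tau$ is affine in $\lambda$, with slopes $O_P(n^{-1/2})$ by (C3). The estimator $\hat\sigma^2$ is quadratic in $\lambda$, with coefficients $O_P(1)$. Replacing $\lambda_n$ by $\hat\lambda$ thus changes them by $o_P(n^{-1/2})$ and $o_P(1)$, respectively. ∎

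## Appendix D. Remaining Proofs

Put $\eta_t^*=\mathbb Z\beta_t$ and $\zeta_{ti}=Z_i\{I_{ti}Y_i/\pi_t-g(Z_i^\top\beta_t)\}$. For each $t$, the $\zeta_{ti}$ are i.i.d. with mean zero, and
$$\|H\{y_t-g(\eta_t^*)\}\|^2\le\frac{2\|\sum_i\zeta_{ti}\|^2}{\lambda_{\min}(\mathbb Z^\top\mathbb Z)}+\frac{2\|y_t\|^2}{n^2}.\tag{D1}$$

*Proof of Proposition 2.* Define $U^*$ by replacing $F(y_t)$ with $g(\eta_t^*)$ in $U$. Then $\phi_i-\phi_i^*=\xi_iE_i(U_i-U_i^*)$, and $D_jU_i^*=0$ for $j\ne i$. Apply (B2), (A2) and Lemma 2(a), none of which uses higher derivatives of $g$. Given $\mathcal P$, the expectations of both $\{\sum_i(\phi_i-\phi_i^*)\}^2$ and $\sum_i(\phi_i-\phi_i^*)^2$ are at most
$$C\sum_t\Big(E\big[\|H\{y_t-g(\eta_t^*)\}\|^2\mid\mathcal P\big]+\sum_kH_{kk}Y_k(t)^2\Big)+o(1).$$
In case (B), this holds with probability tending to one. There we enlarge $R$ so that $\eta_t^*\in\mathcal R$, and discard $\mathcal E_{2R}^c$ as in Appendix B.2.

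Under either (a) or (b), $E\|\zeta_{ti}\|^2+E[\|Z\|^2Y(t)^2]\le Cp$. Also $H_{kk}\le\|Z_k\|^2/\lambda_{\min}(\mathbb Z^\top\mathbb Z)$. By (D1), the displayed bound is $O_P(p)$, which proves the expansion.

The $\phi_i^*$ satisfy Lindeberg's condition. Under (a), they have bounded fourth moments. Under (b), the outcomes have bounded fourth moments, while $g(Z^\top\beta_t)$ has bounded second moment and is uniformly $O(\sqrt p)=o(\sqrt n)$. The central limit theorem and the law of large numbers for $\phi_i^{*2}$ complete the proof. ∎

*Proof of Proposition 3.* Put $r_i=2T_i-1$, so that $Y_i=r_i+\varepsilon_i$. Let $H^\circ=\frac n{n-1}(H-\operatorname{diag}H)$ and $\kappa=\|H^\circ\|_F^2/n$. Direct substitution gives
$$\phi_i^*=2+2r_i\varepsilon_i,\qquad \phi_i=2+2r_i\{\varepsilon_i-(H^\circ Y)_i\},\qquad \psi_{ij}\psi_{ji}=4(H^\circ_{ij})^2(r_iY_i)(r_jY_j).$$
Given $\mathbb Z$, the sums $\sum_i(\phi_i-2)^2$ and $\sum_{i\ne j}\psi_{ij}\psi_{ji}$ have means $4n\{\nu+(1+\nu)\kappa\}$ and $4n\kappa$. Both are quadratic forms in independent bounded variables, with matrices of bounded operator norm. Their conditional variances are therefore $O(n)$.

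Thus $\hat\sigma^2=4\{\nu+(2+\nu)\kappa\}+o_P(1)$. By Theorem 1, the bounded variable $\kappa$ is asymptotically deterministic, so $\kappa=\kappa_n+o_P(1)$. This gives the stated formulas.

Finally, apply (5) with $x=He_i$ and $A=\{i\}$. It gives $H_{ii}(1-H_{ii})\ge\delta^2H_{ii}$, whence $\kappa_n\ge\delta^2p/n-o(1)$. ∎

*Proof of Proposition 4.* (i) Choose $R$ so that $\|\eta_t^*\|\le R\sqrt n/2$ on the event in Assumption 2(ii). The variable $\|\sum_i\zeta_{ti}\|^2$ has mean at most $Cnp$. Its variance is at most
$$nE\|\zeta_{t1}\|^4+2n^2\|E\zeta_{t1}\zeta_{t1}^\top\|_F^2\le C(np^2+n^2p).$$
So (D1) is at most $Cp+o_P(n)$. For small $\gamma_0$, this is below $c^2R^2n/4$ with probability tending to one. Lemma 1 at $\eta_t^*$ then gives $\mathcal E_R$.

(ii) On $\mathcal V$, the score equation is the first-order condition for minimizing $\sum_l\{\log(1+e^{x_l})-\mu_{tl}x_l\}$. This function is at least $\epsilon\|x\|_1$ and equals $n\log2$ at zero. A minimizer $\eta$ therefore exists, and $\|\eta\|_1\le n/\epsilon$. Apply (5) with $A=\{l:|\eta_l|>1/(\epsilon\delta)\}$ to obtain $\|\eta\|\le\sqrt n/(\epsilon\delta^2)$. ∎

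*Verification of Remark 1.* We use three bounds on the singular values of an $N\times m$ matrix, $N\ge m$.

- For independent isotropic sub-Gaussian rows, all singular values lie within $C\sqrt m+x$ of $\sqrt N$, except with probability $2e^{-cx^2}$ [20, Theorem 5.39].
- For standard Gaussian entries, this holds with $C=1$ and $c=1/2$ [20, Corollary 5.35].
- For independent symmetric signs, $P\{s_{\min}\le\epsilon(\sqrt N-\sqrt{m-1})\}\le(C\epsilon)^{N-m+1}+e^{-cN}$ [21, Theorem 1.1].

For sign covariates, multiply each row of $\mathbb Z$ by an independent sign. This turns the intercept into another independent sign column and leaves the singular values unchanged.

For Gaussian covariates, standardize $X$ and consider any $N$ retained rows $\mathbb X$. Then
$$\|\beta_0\mathbf 1+\mathbb X\beta\|^2=N(\beta_0+\bar X^\top\beta)^2+\|\mathbb X_c\beta\|^2.$$
The centered matrix $\mathbb X_c$ has the singular values of an $(N-1)\times(p-1)$ standard Gaussian matrix, and $\|\bar X\|\le\|\mathbb X\|_{\rm op}/\sqrt N$.

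In each of the three settings, there are thus constants $c_1,c_2,\delta_0>0$ with the following property. For each fixed $A$ with $|A|\le\delta_0n$, the eigenvalues of $\mathbb Z_{A^c}^\top\mathbb Z_{A^c}/n$ lie in $[c_1,1/c_1]$, except with probability $Ce^{-c_2n}$. There are at most $(e/\delta)^{\delta n}$ sets of size at most $\delta n$. A union bound with $\delta$ small proves Assumption 2(ii). Assumption 2(i) follows from sub-Gaussianity. ∎
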